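# When do residual blocks preserve low-frequency distances? A short proof and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith, van Amersfoort, Huang, Roberts and Gal argue that a residual block with a contractive branch is lower Lipschitz on the low-frequency part of its inputs, provided that their difference is dominated by low frequencies. We show that this theorem is false as stated, already for the block $x\mapsto x-\frac89\operatorname{ReLU}(x)$, so it cannot be proved at its printed strength. We then prove its conclusion for every contractive branch, with domination required of the difference of the *outputs*. Smith et al. already assume this when they pass to whole networks, so their bound for networks with downsampling follows in full, with an explicit constant. The proof consists of one averaging step and the triangle inequality, and needs no analysis of the ReLU. The same two steps prove the original statement for sufficiently contractive branches.

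## 1 Introduction

Several methods estimate the uncertainty of a neural network from distances between its features [2, 3]. They rely on distant inputs remaining distant, and a failure of this property is called feature collapse. The usual safeguard is to build the network from blocks $f(x)=x+g(x)$ with $\operatorname{Lip}(g)\le\kappa<1$. Such a block satisfies [4]

$$\|f(x)-f(y)\|\ \ge\ \|x-y\|-\|g(x)-g(y)\|\ \ge\ (1-\kappa)\|x-y\|. \tag{1}$$

Smith et al. [1] pointed out that no such bound can hold for all pairs once the network reduces dimension. They proposed a replacement in terms of an ideal low-pass filter $H$. Call an image *dominant* if its low-frequency band carries at least as much spectral mass as any translate of that band. Their main theorem is the following.

> **The low-pass claim** ([1, Theorem 2]). Let $f(x)=x+g(x)$, where $g$ is a composition of convolutions, batch normalisations and ReLUs, and $\operatorname{Lip}(g)<1$. If the difference $x-y$ is dominant, as is the difference at the input to each ReLU, then $\|Hf(x)-Hf(y)\|\ge L\|Hx-Hy\|$ for some $L>0$.

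The argument in [1] follows the low band through each layer of $g$. It uses a lemma on convolutions of measures, a Fourier description of the ReLU, and an integral of its Jacobian along a segment.

We avoid looking inside $g$. Inequality (1) already controls the *total* distance, and domination places a fixed share of that distance in the low band. It is therefore enough to use domination at the point where the filter is applied.

We make three contributions.

1. We give a short proof of the conclusion of the low-pass claim for all $\kappa<1$ when $f(x)-f(y)$ is dominant. This yields the whole-network bound of [1] under the assumptions made there (Theorem 2(a) and Corollary 1).
2. We disprove the low-pass claim as printed, together with the ReLU lemma behind it, so some change to the statement is unavoidable (Theorem 3).
3. We prove the printed claim when $\kappa$ is below an explicit threshold. If only the power spectrum of $x-y$ is assumed dominant, this threshold cannot be raised in general (Theorem 2(b) and Proposition 1).

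## 2 Theoretical Analysis

We state and explain the results here. Complete proofs are in Appendix A, and they use no result of [1].

### 2.1 Why some condition on the pair is needed

The starting point of [1] is the following classical fact.

**Theorem 1.** *If $m<d$, no map $\mathbb R^d\to\mathbb R^m$ is bi-Lipschitz.*

It is derived there from Brouwer's invariance of domain. The standard packing argument suffices: a grid of side $r$ has $r^d$ points, while its image has room for only $O(r^m)$ separated points. We include this argument for completeness and claim no novelty for it.

### 2.2 Downsampling and dominant bands

An image is a function $x:\mathbb Z_n^2\to\mathbb R^C$, where $C$ is the number of channels. Write $\chi_k(p)=e^{2\pi i k\cdot p/n}$, and take the coordinates of a frequency $k$ in $(-n/2,n/2]$. We normalise the Fourier transform $X$ and the norm so that

$$x=\sum_k X(k)\chi_k,\qquad \|x\|^2=\frac1{n^2}\sum_p|x(p)|^2=\sum_k|X(k)|^2 .$$

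A *band* is a set $B\subseteq\mathbb Z_n^2$ with $0\in B=-B$, such as a square or a disc about the origin. The filter $H=H_B$ deletes the frequencies outside $B$. It is an orthogonal projection, so $\|Hx\|\le\|x\|$.

Following [1, 5], we model a strided block as an unstrided block followed by anti-aliased decimation. For a stride $D$ dividing $n$, the latter is the map

$$(Sx)(p)=(H_Ax)(Dp),\qquad p\in\mathbb Z_{n/D}^2,$$

where the pass band $A$ lies below the new Nyquist rate: $|k_1|,|k_2|<n/(2D)$ for $k\in A$. Distinct elements of $A$ remain distinct modulo $n/D$. Hence

$$\|Sx\|=\|H_Ax\|\ge\|H_Bx\|\qquad\text{whenever }B\subseteq A. \tag{2}$$

As in [1, Lemma 1], an image $v$ is *$B$-dominant* if

$$\sum_{k\in B}|V(k)|^q\ \ge\sum_{k\in B+s}|V(k)|^q\qquad\text{for every }s\in\mathbb Z_n^2. \tag{3}$$

Spectral mass in [1] can be read as power ($q=2$) or as amplitude ($q=1$). We allow both, and set

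$$c=\frac{\sqrt{|B|}}{n}\quad(q=2),\qquad\qquad c=\frac{\sqrt{|B|}}{n^2}\quad(q=1).$$

Condition (3) may be imposed on the channels jointly or on each separately. For power and the full square pass band of stride $D$, the constant $c$ is approximately $1/D$.

All we need from domination is that the heaviest translate is at least as heavy as the average one.

**Lemma 1.** *If $v$ is $B$-dominant, then $\|Hv\|\ge c\|v\|$.*

### 2.3 Residual networks and low-frequency distances

Applying Lemma 1 at either end of a block gives our main result.

**Theorem 2.** *Let $f(x)=x+g(x)$, where $g$ is any map with $\operatorname{Lip}(g)\le\kappa<1$.*

*(a) If $f(x)-f(y)$ is $B$-dominant, then*

$$\|Hf(x)-Hf(y)\|\ \ge\ c(1-\kappa)\|x-y\|\ \ge\ c(1-\kappa)\|Hx-Hy\|.$$

*(b) If $x-y$ is $B$-dominant, then*

$$\|Hf(x)-Hf(y)\|\ \ge\ (1-\kappa/c)\,\|Hx-Hy\|.$$

Part (a) keeps the conclusion of the low-pass claim and its full range of $\kappa$, but moves the hypothesis to the output. Part (b) keeps the hypothesis at the input and proves the claim for $\kappa<c$. Neither part assumes anything about the layers inside $g$.

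For networks, moving the hypothesis costs nothing. In extending their result to a full network, Smith et al. assume domination both at the input and at all intermediate feature maps before downsampling [1, Section 2.3]. We need it only for the feature maps that enter a decimation step.

**Corollary 1.** *Let $F$ be a composition, in any order, of residual blocks with branch constants $\kappa_i<1$ and decimation steps $S_j$ with pass bands $A_j$. Suppose that, for inputs $x$ and $y$, the difference of the feature maps entering each $S_j$ is dominant for some band $B_j\subseteq A_j$. Let $c_j$ be the corresponding constant in Lemma 1. Then*

$$\|F(x)-F(y)\|\ \ge\ L\|x-y\|\ \ge\ L\|Hx-Hy\|,\qquad L=\prod_i(1-\kappa_i)\prod_jc_j>0 .$$

The cutoff in [1] is chosen so that the filter acts as the identity on the final feature map. The outer inequality is therefore the network bound asserted there. Corollary 1 is stronger, since it controls the whole input distance. As in [1], further layers with a lower Lipschitz bound, such as padding with zero channels, simply contribute their constants to the product.

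## 3 Constructing Counter-Examples

To see why domination at the input is not enough, let $f(x)=x-\frac89\operatorname{ReLU}(x)$ and tile an image with the pattern

$$t=\begin{pmatrix}-1&3\\3&3\end{pmatrix},\qquad\text{so that}\qquad f(t)=\begin{pmatrix}-1&1/3\\1/3&1/3\end{pmatrix}.$$

The image $t$ has mean $2$. Its only other non-zero Fourier coefficients are three high-frequency ones, each equal to $-1$, so $t$ is dominant. But $f(t)$ has mean zero, and a low-pass filter cannot distinguish it from $f(0)=0$.

In this example, translates of the band that contain the origin tie with the band itself. Multiplying by a low-frequency envelope removes the ties.

**Theorem 3.** *Let $n$ be even, let $B$ be any band contained in $\{k:|k_1|,|k_2|<n/4\}$, and let $f(x)=x-\frac89\operatorname{ReLU}(x)$. There are single-channel images $x,y$ such that:*

1. *the Fourier coefficients of $x-y$ have modulus $2$ on $B$ and at most $1$ elsewhere, and $B$ carries $4/7$ of the total power;*
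2. *$Hx\ne Hy$, but $Hf(x)=Hf(y)$;*
3. *$\|H(\operatorname{ReLU}(x)-\operatorname{ReLU}(y))\|=\frac98\|Hx-Hy\|$.*

By item 1, $B$ is strictly heavier than every other set of the same size, in both power and amplitude. The branch is one ReLU followed by a $1\times1$ convolution of spectral norm $8/9$, and the difference entering that ReLU is $x-y$. Thus every hypothesis of the low-pass claim holds. Item 2 rules out any $L>0$, even one depending on $x$ and $y$. The bands allowed include the pass band of every stride $D\ge2$.

Item 3 contradicts [1, Lemma 2], according to which the ReLU contracts the low band of a dominant difference. The proof of that lemma uses the identity $|M*V|=|M|*|V|$, where $M$ is the Fourier transform of the ReLU mask. In general only $\le$ holds. In our example, cancellation at high frequencies raises the low band's share of the power from $4/7$ to $3/4$.

A second example shows that the threshold in Theorem 2(b) is attained at every stride.

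**Proposition 1.** *Measure mass by power. Let $n=Dm$ with $D\ge2$ and $m$ odd, and let $B=\{k:|k_1|,|k_2|<m/2\}$, so that $c=1/D$. There are a branch $g$ made of convolutions and ReLUs, with $\operatorname{Lip}(g)\le c$, and images $x,y$ with $B$-dominant difference, such that $Hx\neq Hy$ but $Hf(x)=Hf(y)$.*

Here, unlike in Theorem 3, domination is non-strict and is asserted only at the input of the block.

## 4 Relation to Earlier Experiments

We report no new experiments, and our results do not conflict with those in [1, Section 4].

The checks there use natural images, whereas our counter-examples are constructed. Moreover, the minibatch test as described compares $\|g(Hx)-g(Hy)\|$ with $\|Hx-Hy\|$. With the filter applied before $g$, every contraction passes this test when $Hx\ne Hy$, including the branch in Theorem 3.

Smith et al. also find that low-frequency collapse disappears when low-pass filters are inserted between the blocks. If these filters are ideal, each input difference $v$ satisfies $Hv=v$. The proof of Theorem 2(b) then applies with $1$ in place of $c$ and gives $L=1-\kappa$, the constant they propose.

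## 5 Conclusion and Limitations

The single-block theorem of [1] is false as printed, and what we have proved are two corrected forms of it. The network bound it was meant to support is true, and follows from averaging and the triangle inequality.

That bound remains conditional. Theorem 3 shows that a block can destroy domination, and the measurements in [1] show that intermediate differences often fail to be dominant. Like [1], our analysis assumes ideal filters and contractive branches. If mass is measured by amplitude, our constant also deteriorates with the image size.

## Appendix A: Proofs

### A.1 Proof for Section 2.1

**Proof of Theorem 1.** Suppose that $L_1|x-y|\le|f(x)-f(y)|\le L_2|x-y|$ for all $x,y$, with $L_1>0$. Fix an integer $K>2L_2\sqrt{dm}/L_1$.

The $r^d$ points of $\{0,\dots,r-1\}^d$ have images at mutual distance at least $L_1$. These images lie in the cube of side $2L_2r\sqrt d$ centred at $f(0)$. Cut this cube into $(Kr)^m$ equal cubes. Each has diameter less than $L_1$, so it contains at most one image. Hence $r^d\le(Kr)^m$, which fails for $r>K^m$. ∎

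### A.2 Proofs for Sections 2.2 and 2.3

**Proof of Lemma 1.** Sum (3) over all $n^2$ shifts. Each frequency is counted $|B|$ times on the right, so

$$\sum_{k\in B}|V(k)|^q\ \ge\ \frac{|B|}{n^2}\sum_k|V(k)|^q .$$

For $q=2$, take square roots. For $q=1$, the left side is at most $\sqrt{|B|}\,\|Hv\|$ by Cauchy–Schwarz, and the sum on the right is at least $\|v\|$. If (3) is assumed for each channel separately, square the resulting bounds and add them. ∎

**Proof of Theorem 2.** Put $v=x-y$ and $w=f(x)-f(y)$.

(a) By Lemma 1 and (1),

$$\|Hw\|\ \ge\ c\|w\|\ \ge\ c(1-\kappa)\|v\|\ \ge\ c(1-\kappa)\|Hv\|.$$

(b) We have $\|H(w-v)\|\le\|g(x)-g(y)\|\le\kappa\|v\|$. By the triangle inequality and Lemma 1,

$$\|Hw\|\ \ge\ \|Hv\|-\kappa\|v\|\ \ge\ (1-\kappa/c)\|Hv\|.\qquad∎$$

**Proof of Corollary 1.** Follow the distance between the two feature maps through the network. By (1), the $i$-th block retains at least a fraction $1-\kappa_i$ of it. By (2) and Lemma 1, the linear map $S_j$ retains at least a fraction $c_j$. Multiply these bounds. ∎

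### A.3 Proofs for Section 3

**Proof of Theorem 3.** Let $\Omega=\{0,n/2\}^2$, and define

$$e=\frac14\sum_{\omega\in\Omega}\chi_\omega,\qquad a=\sum_{k\in B}\chi_k,\qquad t=3-4e .$$

The image $e$ is the indicator of the pixels with both coordinates even. Thus $t$ is the tiling of Section 3, and

$$\operatorname{ReLU}(t)=3-3e,\qquad f(t)=\tfrac13(1-4e).$$

The image $a$ is real because $B=-B$, and $|a(p)|\le|B|$ at every pixel. Put $K=|B|+1$ and take the pointwise products

$$x=(K+a)t,\qquad y=Kt .$$

Both multipliers of $t$ are positive, and $f$ and the ReLU act pointwise and are positively homogeneous. Therefore

$$x-y=3a-4ae,\qquad f(x)-f(y)=\tfrac13(a-4ae),\qquad \operatorname{ReLU}(x)-\operatorname{ReLU}(y)=3a-3ae .$$

Two elements of $B$ differ by less than $n/2$ in each coordinate, so the four sets $B+\omega$ with $\omega\in\Omega$ are disjoint. The transform of $ae$ is $1/4$ on their union and zero elsewhere.

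Consequently, the transform of $x-y$ is $2$ on $B$, is $-1$ on the other three sets, and vanishes elsewhere. The share of the power in $B$ is $4/(4+3)$, which proves item 1.

Since $Ha=a$ and $H(ae)=a/4$, applying $H$ to the three differences above gives $2a$, $0$ and $\frac94a$ respectively. As $a\ne0$, items 2 and 3 follow. ∎

**Proof of Proposition 1.** Let $y=0$, and let $x$ be the indicator of the pixels with both coordinates divisible by $D$. Then $X(k)=D^{-2}$ if both coordinates of $k$ are divisible by $m$, and $X(k)=0$ otherwise. Every translate of $B$ contains exactly one such frequency. Hence $x-y$ is dominant, and $Hx$ is the constant image $D^{-2}$.

Let $P$ be unstrided max pooling, and define $g$ by

$$(Pz)(p)=\max_{r\in\{0,\dots,D-1\}^2}z(p+r),\qquad g=-D^{-2}P .$$

For any images $z,z'$,

$$|(Pz)(p)-(Pz')(p)|^2\le\sum_r|z(p+r)-z'(p+r)|^2 .$$

Averaging over $p$ gives $\operatorname{Lip}(P)\le D$, so $\operatorname{Lip}(g)\le1/D$. Since $Px$ is the constant image $1$, we have $Hf(x)=D^{-2}-D^{-2}=0=Hf(y)$.

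It remains to build $P$ from the permitted layers. One circular convolution copies the $D^2$ shifts of $z$ into separate channels. Their maximum is then computed by $1\times1$ convolutions and ReLUs, through repeated use of the identities

$$\beta=\operatorname{ReLU}(\beta)-\operatorname{ReLU}(-\beta),\qquad \max(\alpha,\beta)=\operatorname{ReLU}(\alpha-\beta)+\beta.\qquad∎$$

## Appendix B: Related Work

The closest work is [1], to which we owe the question, the domination condition, and the assumption on intermediate feature maps. We know of no other proof of the low-pass claim and no earlier correction of it.

Inequality (1) is the classical estimate for a contractive perturbation of the identity. For residual networks it appears in Behrmann et al. [4, Lemma 2] and in Liu et al. [3, Proposition 1], who credit Bartlett et al. [6]. The treatment of strided layers as dense layers followed by decimation comes from Zhang [5]. Downsampling with an ideal filter is the spectral pooling of Rippel et al. [7].

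The mechanism behind Theorem 3, that a rectifier turns oscillation into a low-frequency signal, is familiar from envelope detection. Kechris et al. [8] study the constant component that the ReLU creates in convolutional networks. Packing arguments like the one for Theorem 1 are standard in the theory of metric embeddings; see [9] for an introduction. The averaging in Lemma 1 is also a standard device. Our contribution is to apply it at the output of a block, which makes the analysis of the ReLU unnecessary, and to show by example that the original statement needs repair.
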